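# Only Splits Are Costly: Online Reinforcement Learning in Doubly Inhomogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning for $N$ subjects over $T$ time points. The subjects form at most $K$ latent clusters, and both the memberships and the cluster dynamics change at unknown times. We show that these two kinds of change have additive and very different prices. With $n=NT$, $L$ individual membership spells and $J$ phases of the dynamics, our algorithm has dynamic regret $O(\sqrt{n(H^2KL+\Gamma J)}\log n)$. Here $H$ is the episode length and $\Gamma$ is polynomial in $H$, $K$, $\log n$ and the complexity of the decision process. The numbers of states and actions therefore do not multiply $L$, and the number of subjects does not multiply $J$. No separation, cluster size or spacing condition is imposed. Once $N\ge\Gamma J$, clusters may merge, exchange dynamics or evolve, even at every time point, and each subject still incurs regret $\widetilde O(H\sqrt{KT})$, as in a stationary $K$-armed bandit. Only splits increase this rate. Lower bounds show that both terms are needed and that the first is optimal up to a factor $H\log n$.

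## 1. Introduction

Most guarantees in reinforcement learning (RL) concern dynamics that are fixed over time and shared by all subjects. In mobile health, users respond differently to the same prompt, and their responses change as they habituate. L. Hu et al. (2022) call such environments *doubly inhomogeneous*. They describe them through clusters that merge, split, switch and evolve. Their method estimates "data rectangles", which are sets of subjects and times with common dynamics, and learns a policy on each.

Their theory gives an oracle property for a single offline update. It requires separated clusters, sufficiently large changes, and a last change that lies a constant fraction of $T$ in the past. The online use of the method is examined by simulation. This leaves a basic question open: *how much regret must a population pay for each kind of change?*

The question is hardest when the dynamics change often. A rectangle may then be one time point thick, so that its data say almost nothing about the membership of any subject. Evidence about memberships has to be accumulated across unrelated Markov decision processes (MDPs). Each of those MDPs has to be explored in turn, using subjects whose memberships are still uncertain.

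### 1.1. Contributions

1. **Methodologically**, we give an algorithm that tests the *linear span* of the current cluster laws. It weights the test by subject-level scores that remain informative across changes of the dynamics. It needs neither the clusters nor the change points to be recoverable.
2. **Theoretically**, we prove an additive regret bound (Theorem 1). An individual change of membership contributes $H^2K$ under the square root, whatever the size of the MDP. A collective change contributes a polynomial amount that is shared by the whole population. Consequently, in a large population only splits raise the regret per subject (Corollary 1). Theorems 2 and 3 give lower bounds.

The results are statistical. The algorithm is not computationally efficient, and our polynomial $\Gamma$ has a large degree that we have not optimised. We assume that subjects are served in turn, that each completes two episodes per time point, and that upper bounds on $K$, $L$ and $J$ are known.

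### 1.2. Related work

1. **Doubly homogeneous algorithms.** Foster et al. (2021) reduce exploration to online estimation, and Xie et al. (2023) control exploration through coverability. Applied to our problem, this approach multiplies the exploration complexity by the entire estimation error, including the part due to unknown memberships. We remove that product.
2. **Singly inhomogeneous algorithms.** Wei and Luo (2021) treat a single non-stationary learner. For static clusters of MDPs, Brunskill and Li (2013) and Nguyen and Mehta (2023) assume separation and long tasks. The multi-task bound of J. Hu et al. (2021) retains the ambient dimension in its per-task term. With one episode per subject, exponentially many subjects can be necessary (Kwon et al., 2021). For static clusters of $A$-armed bandits, Lu and Zhang (2026) attain the optimal regret $\widetilde O(\sqrt{nK(N+A)})$, improving on Lee et al. (2023). These bandit methods evaluate an arm through many pulls on one subject, which is impossible when the dynamics keep changing.
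3. **Doubly inhomogeneous algorithms.** Besides L. Hu et al. (2022), Bian et al. (2025) study offline evaluation. Bonhomme and Manresa (2015) estimate time-varying group effects in panels. Herbster et al. (2020) study switching tasks under full information, where exploration is unnecessary. To our knowledge, the additive bound is new even for multi-armed bandits.

We use several established tools: tempered posteriors (Zhang, 2006), inverse gap weighting (Abe and Long, 1999), decoupling for posterior sampling (Russo and Van Roy, 2016), multiplicative weights (Freund and Schapire, 1999), halving (Littlestone, 1988), testing by betting (Shafer, 2021) and description-length control of adaptivity (Dwork et al., 2015). Products of independent observations from one subject are used to learn static mixtures by Kong et al. (2020) and Kausik et al. (2023).

### 1.3. Organisation of the paper

Section 2 sets up the problem, Section 3 presents the algorithm and Section 4 states the guarantees. All proofs are in the Appendix.

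## 2. Preliminaries: online RL and double inhomogeneity

### 2.1. Data, policy and regret

***Data.*** The state space $\mathcal S$ and action space $\mathcal A$ are finite, of arbitrary size. An episode has $H$ steps and starts from a fixed state. A *model* $\theta$ specifies transition kernels $P_{\theta,h}(s'\mid s,a)$. Rewards are known functions of the transitions, and the total reward of an episode lies in $[0,1]$.

At each time point $t$, subjects $1,\dots,N$ are visited in turn. During a visit, subject $i$ completes two episodes of an unknown model $\theta_{i,t}$. The array $(\theta_{i,t})$ is fixed in advance. We number the visits $v=1,\dots,n$, where $n=NT\ge2$, and write $\theta_v$ for the model at visit $v$.

***Policy.*** Before each episode the learner chooses a Markov policy, using all earlier data. Let $V_\theta(\pi)$ be the expected total reward, $\pi_\theta$ an optimal policy and $V_\theta^*=V_\theta(\pi_\theta)$.

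***Regret.*** If $\bar R_v$ is the average reward of the two episodes at visit $v$, the dynamic regret is
$$\mathrm{Reg}=\mathbb E\sum_{v=1}^n\big(V^*_{\theta_v}-\bar R_v\big).$$

### 2.2. Doubly inhomogeneous environments

We call a $K$-tuple of models a *palette*. Its entries may coincide.

**Assumption 1 (Latent clusters).** There are palettes $\Theta_1,\dots,\Theta_T$ and labels $k_{i,t}\in\{1,\dots,K\}$ such that $\theta_{i,t}$ is entry $k_{i,t}$ of $\Theta_t$. The palette changes at most $J-1$ times. The labels change at most $L-N$ times in total over all subjects.

A *phase* is a maximal time interval with a constant palette. A *spell* is a maximal interval over which one subject keeps its label. There are at most $J$ phases and $L$ spells. When clusters evolve or exchange dynamics, only the palette changes. In particular, $L=N$ and $J=T$ allows every cluster to face a new MDP at every time point.

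Let $q_h^{\theta,\pi}(s,a)$ be the probability of occupying $(s,a)$ at step $h$.

**Assumption 2 (Model class).** All palette entries lie in a known finite class $\mathcal M$ with $|\mathcal M|\ge2$. For a known integer $C\ge K$,
$$\sum_{s,a}\max_\pi q_h^{\theta,\pi}(s,a)\le C\qquad\text{for all }\theta\in\mathcal M,\ h\le H.$$

This is the coverability condition of Xie et al. (2023). It always holds with $C=\max(|\mathcal S||\mathcal A|,K)$. Corollary 2 removes the finiteness of $\mathcal M$ for tabular MDPs.

## 3. Doubly inhomogeneous online learning

### 3.1. Motivation and limitations of existing algorithms

Consider two equal clusters of $C$-armed bandits. In each phase, one unknown arm is slightly better than the others for the first cluster and slightly worse for the second. Population averages do not reveal this arm. If phases are short, neither do the data of any one subject.

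A learner that explores all arms evenly identifies memberships $C$ times more slowly than one that knows the special arm. To avoid this loss, it must find the special arm of each phase *before* it knows the memberships.

### 3.2. The main idea: testing spans with accumulated scores

A *design* $p$ is a distribution on $\Pi=\{\pi_\theta:\theta\in\mathcal M\}$. An episode drawn from $p$ gives an observation $z=(\text{policy},\text{trajectory})$. Write $Q^p_\theta$ for its law under $\theta$ and $\mathbb E^p_\theta$ for the expectation. Define the squared Hellinger distance and the *residual* of $\theta$ from a palette $\Theta$ by
$$d_p^2(\theta,\theta')=\sum_z\Big(\sqrt{Q^p_\theta(z)}-\sqrt{Q^p_{\theta'}(z)}\Big)^2,$$
$$D_p(\theta,\Theta)=\max\big\{\mathbb E^p_\theta(f-f^2):\ |f|\le\tfrac12,\ \ \mathbb E^p_{\theta'}f=0\text{ for every entry }\theta'\text{ of }\Theta\big\}.$$

If $D_p(\theta,\Theta)\ge\delta^2$, scaling down a maximiser gives a *witness* $f=f[\theta,\Theta,p,\delta]$ with
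$$|f|\le\tfrac12,\qquad \mathbb E^p_\theta f=\delta^2,\qquad \mathbb E^p_\theta f^2\le\delta^2,\qquad \mathbb E^p_{\theta'}f=0\ \text{ for all entries }\theta'\text{ of }\Theta.\tag{1}$$
Otherwise we set $f[\theta,\Theta,p,\delta]=0$.

The algorithm rests on three observations.

- Models with small residual are nearly in a $K$-dimensional space, and they can be explored at the price of $K$ arms (Lemma 1). All other models have witnesses.
- A witness has positive mean for its own cluster, but other clusters can cancel this in a population average. We therefore weight each subject by the running sum of its own witness values. If the successive means are $m_1,m_2,\dots$, then $\sum_t m_t\sum_{u\le t}m_u\ge\frac12(\sum_t m_t)^2$. The contributions can no longer cancel, even if every $m_t$ comes from a different MDP.
- This argument fails if the designs adapt to the noise in the scores. We let the tests influence the designs only through a small, rarely updated *committee* of palettes.

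### 3.3. The detailed algorithm

Set
$$\iota=\lceil\log_2n\rceil,\qquad B=(K+1)\lceil\log_2|\mathcal M|\rceil+10\iota,\qquad U=10^8H^2CB^3,\qquad \Gamma=U^{46},$$
$$\Lambda=H^2KL+\Gamma J,\qquad \Delta=\sqrt{\Lambda/n},\qquad \beta=U^{-9},\qquad\eta=U^{-12}.$$
Assume $\Delta<1$, since otherwise our regret bound is trivial. The *scales* are the numbers $g\in\{1,\frac12,\frac14,\dots\}$ with $g>\Delta$. A scale is *coarse* if $g>U\Delta$. Put
$$\varepsilon_g=\frac g{2000H\sqrt K},\qquad\delta_g=\frac g{2000H\sqrt C},\qquad\delta_0=\frac\Delta{\sqrt U}.$$

The algorithm runs in *epochs*. Each epoch has a *pool* of palettes, initially $\mathcal M^K$, and a committee chosen from the pool. Visit $v$ proceeds as follows.

- **Step 1: Tracking.** Weight each array satisfying Assumptions 1 and 2 by the square root of its likelihood on the earlier main episodes. Let $\nu_v$ be the induced distribution of the current model.
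- **Step 2: Design.** From $\nu_v$ and the committee, compute designs $p_{v,g}$ and a main design $p_v$.
- **Step 3: Acting.** Run an *auxiliary* episode $z_v'$, then a *main* episode $z_v$ drawn independently from $p_v$.
- **Step 4: Testing.** Update the evidence against each palette in the pool. Reject those whose evidence has reached $e^B$.
- **Step 5: Updating.** If at least a fraction $\beta$ of the pool has been rejected, delete the rejected palettes and start a new epoch. An empty pool is reset to $\mathcal M^K$.

We now specify the components.

***Designs.*** For a distribution $\nu$ on $\mathcal M$, let $\rho_p(\theta)=\mathbb E_{\bar\theta\sim\nu}\,d_p^2(\theta,\bar\theta)$. At visit $v$ we take $\nu=\nu_v$.

**Lemma 1.** *For every $\nu$ and every committee, there are a function $\widetilde V:\Pi\to[0,1]$ and designs $(p_g)$ with the following properties. Write $\widehat V=\max_\pi\widetilde V(\pi)$ and*
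$$\mathcal M_g=\{\theta:\ V_\theta^*\ge\widehat V,\ \ g/2<V^*_\theta-\widetilde V(\pi_\theta)\le g\}.$$

*(a) $|\widetilde V(\pi)-V_\theta(\pi)|^2\le4\rho_\pi(\theta)$ for all $\pi\in\Pi$ and $\theta\in\mathcal M$.*

*(b) $\widetilde V\ge\widehat V-g$ on the support of $p_g$.*

*(c) For each $\theta\in\mathcal M_g$, either $\rho_{p_g}(\theta)\ge\varepsilon_g^2$, or $D_{p_g}(\theta,\Theta)\ge\delta_g^2$ for at least three quarters of the committee.*

*(d) Let the main design give weight $\Delta/(4g)$ to each $p_g$ and the remaining weight to a maximiser of $\widetilde V$. This design and all the $p_g$ belong to a fixed family $\mathcal P$, independent of $\nu$ and the committee, with $\log|\mathcal P|\le300B^3$.*

Step 2 selects these objects by a fixed deterministic rule.

***Committee.*** This is a list of $U^{19}$ palettes from the pool, with repetitions allowed. We require its average to be within $\beta$ of the pool average for each of the functions
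$$\Theta\mapsto\mathbf 1\{D_p(\theta,\Theta)\ge\delta_g^2\},\qquad\Theta\mapsto\frac{\mathbb E^p_{\theta'}f[\theta,\Theta,p,\delta_0]}{2\delta_0^2+2d_p^2(\theta,\theta')},\tag{2}$$
where $p\in\mathcal P$, $\theta,\theta'\in\mathcal M$ and $g$ is a scale. Section A.3 shows that such a list exists.

***Auxiliary episodes.*** For each coarse $g$ and each $\ell\in\{1,2,4,\dots,2^\iota\}$, cut every subject's time axis into consecutive *$(g,\ell)$-windows* of length $\ell$. At the outset, select each window independently with probability $\Delta/g$.

At each visit toss a fair coin. On heads, the auxiliary episode is a *scoring episode*, drawn from $p_v$. On tails, choose a pair $(g,\ell)$ uniformly. If the current $(g,\ell)$-window is selected, the episode is a *$g$-audit*, drawn from $p_{v,g}$. Otherwise, or if no scale is coarse, it is drawn from $p_v$ and ignored.

***Testing.*** A betting *strategy* $\sigma$ assigns a factor $F_v(\sigma,\Theta)\in[\frac12,\frac32]$ to each palette in the pool. The factor is set to 1 for palettes already rejected. Every strategy contains a guess of the palette sequence, with at most $J$ phases. Let $\theta_v^k$ be entry $k$ of its guess at visit $v$. There are two types.

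1. An *audit strategy* also specifies a coarse scale $g$ and $r\ge1$ disjoint intervals. Each interval lies on one subject's time axis and carries a label. If visit $v$ lies in an interval with label $k$ and has a $g$-audit, then
$$F_v(\sigma,\Theta)=1+\tfrac12f[\theta^k_v,\Theta,p_{v,g},\delta_g](z'_v).$$
Otherwise the factor is 1. Its prior weight is $\omega(\sigma)=e^{-2JB-4r\iota}$.

2. A *score strategy* cuts each subject's time axis into *blocks* of length $\tau=\lceil1/(U\Delta^2)\rceil$. Below, sums over $u$ run within the block of $v$. Label $k$ is *active* at $v$ if
$$\rho_{p_v}(\theta_v^k)\le U\Delta^2\qquad\text{and}\qquad\Big|\sum_{u<v}Y_{u,k}\Big|+\sum_{u<v}Y_{u,k}^2\le U^2.\tag{3}$$
Let $\phi_{v,k}$ be the committee average of $f[\theta^k_v,\Theta,p_v,\delta_0]$ if $k$ is active, and zero otherwise. Define
$$Y_{v,k}=\phi_{v,k}(z_v),\qquad X_{v,k}=\phi_{v,k}(z_v')\,\mathbf 1\{\text{scoring episode}\}.$$
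The *score* $S_{v,k}$ is $\sum_{u\le v}X_{u,k}$, clipped to $[-5U^2,5U^2]$. The factor is
$$F_v(\sigma,\Theta)=1+\eta\sum_{k\text{ active}}S_{v,k}\,f[\theta^k_v,\Theta,p_v,\delta_0](z_v).$$
Its prior weight is $\omega(\sigma)=e^{-2JB}$.

The *gain* $\gamma_v(\sigma)$ is the pool average of $\log F_v(\sigma,\Theta)$. Let $\omega_v$ be the distribution on strategies proportional to $\omega(\sigma)\exp\{\sum_{u<v}\gamma_u(\sigma)\}$, where this sum runs over all earlier visits. The *evidence* against $\Theta$ starts at 1 in each epoch and is multiplied at visit $v$ by $\mathbb E_{\sigma\sim\omega_v}F_v(\sigma,\Theta)$.

Scores and strategy weights are not reset between epochs. This is how information passes from one phase to the next.

## 4. Theory

### 4.1. Regret analysis

Table 1 compares regrets in a large population whose clusters do not split. The Subject-wise algorithm applies Wei and Luo (2021) to each subject. The Pooled algorithm feeds the estimator of Step 1 into the general method of Foster et al. (2021). The Oracle is told every palette, but not the labels.

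**Table 1.** Regret per subject in tabular MDPs with $J$ phases, no splits and $N\ge\Gamma J$, omitting factors in $H$ and logarithms.

| Subject-wise | Pooled | Proposed | Oracle (lower bound) |
|---|---|---|---|
| $\sqrt{\lvert\mathcal S\rvert\lvert\mathcal A\rvert JT}$ | $\sqrt{\lvert\mathcal S\rvert\lvert\mathcal A\rvert T}$ | $\sqrt{KT}$ | $\sqrt{KT}$, if $\lvert\mathcal A\rvert\ge K\ge2$ |

We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$.

**Theorem 1.** *Under Assumptions 1 and 2, the algorithm of Section 3.3 satisfies*
$$\mathrm{Reg}\lesssim\sqrt{n\,(H^2KL+\Gamma J)}\,\log n,$$
*where $\Gamma$ is polynomial in $H,K,C,\log|\mathcal M|$ and $\log n$.*

The theorem can be expressed without labels. At each time point, group together the subjects with identical dynamics. When a cluster splits, call its members outside a largest part *displaced*. Let $N_{\rm sp}$ be the total number of displacements. Merges, evolutions and exchanges of dynamics between whole clusters contribute nothing to $N_{\rm sp}$.

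**Corollary 1.** *Suppose Assumption 2 holds, there are at most $K$ distinct models at each time point, and changes occur at no more than $J-1$ time points. With $L=\lceil(N+N_{\rm sp})\log_2(6N)\rceil$,*
$$\frac{\mathrm{Reg}}N\lesssim H\sqrt{KT\Big(1+\frac{N_{\rm sp}}N\Big)}\,\log^{3/2}n+\sqrt{\frac{\Gamma JT}N}\,\log n.$$

When $N\ge\Gamma J$, the first term dominates. It involves neither the size of the MDP nor the number of change points.

**Corollary 2.** *Theorem 1 and Corollary 1 hold over all tabular MDPs, without Assumption 2, with $\Gamma$ polynomial in $|\mathcal S|,|\mathcal A|,H,K$ and $\log n$.*

### 4.2. Lower bounds

Both terms in Theorem 1 are needed, with the stated dependence on $n$, $L$ and $J$.

**Theorem 2.** *Let $2\le K\le\min(C,N)$, $N\le L\le n/K$, $J\le T$ and $2KCJ\le n$. There is a class satisfying Assumption 2, with $H=1$ and $|\mathcal M|\le2C$, on which every algorithm has*
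$$\mathrm{Reg}\gtrsim\sqrt{nK(L+CJ)}$$
*in some environment satisfying Assumption 1. The bound $\sqrt{nKL}$ holds even if all palettes are revealed.*

One might hope that this lower bound is the exact rate for every small class. The next result shows otherwise.

**Theorem 3.** *Let $C\ge64$, $T\ge C$, $L=N\ge16$, $K=2$ and $J=1$. There is a class satisfying Assumption 2, with $H=2$ and $|\mathcal M|=2C^2$, on which every algorithm has worst-case regret $\gtrsim\sqrt{nC\sqrt N}$.*

Taking $T=C$ and $N$ of order $\Gamma$ shows that the coefficient $\Gamma$ in any bound of the form of Theorem 1 must be at least $C^2$, up to logarithms. Its optimal degree remains open.

## Appendix A. Notations and proofs

### A.1. Notations

Write $\rho_v=\rho_{p_v}(\theta_v)$. Since $n^{-1/2}\le\Delta<1$, there are at most $\iota$ scales, and $K\le n$.

There are at most $(n|\mathcal M|^K)^J\le e^{JB}$ palette sequences, $(nK)^L$ label arrays and $n^3$ labelled intervals. In particular, the prior weights $\omega(\sigma)$ sum to at most 1.

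Both $d_p^2$ and $\rho_p$ are linear in $p$, and
$$|V_\theta(\pi)-V_{\theta'}(\pi)|\le d_\pi(\theta,\theta'),\qquad d_p^2(\theta,\theta')\le2\rho_p(\theta)+2\rho_p(\theta').\tag{4}$$

We often use $e^y\le1+y+y^2$ for $|y|\le1$. We also use Ville's inequality: a non-negative supermartingale starting at 1 reaches $e^B$ with probability at most $e^{-B}$.

The phrase "with high probability" excludes a union of $O(n^2)$ events, each of probability at most $e^{-B}\le n^{-10}$. The quantities to which we apply such statements are $O(n^3)$, so the excluded events contribute $O(1)$ to expectations.

### A.2. Auxiliary lemmas

**Lemma A.1.** $\mathbb E\sum_v\rho_v\le2JB+4\iota L$.

*Proof.* For each admissible array, take the square root of its likelihood ratio against the truth on the first $v$ main episodes. Let $Z_v$ be the average over arrays, so $Z_0=1$. The true array alone gives $\log Z_n\ge-JB-2\iota L$. Given the past, $Z_v/Z_{v-1}$ has mean $1-\rho_v/2$. By Jensen's inequality, its logarithm has conditional mean at most $-\rho_v/2$. Sum over $v$. ∎

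**Lemma A.2.**

*(a) $D_p(\theta,\Theta)$ is concave in $p$. If $p\ge cp'$ pointwise, then $D_p\ge cD_{p'}$.*

*(b) If $D_p(\theta,\Theta)<\delta^2$, there is $u$ in the span of $\{Q^p_{\theta'}:\theta'\in\Theta\}$ such that $r=Q^p_\theta-u$ satisfies $\sum_zr^2/(Q^p_\theta+|r|)\le4\delta^2$, with $0/0=0$.*

*(c) For $f=f[\theta,\Theta,p,\delta]$ and any $\theta'$, both $|\mathbb E^p_{\theta'}f|$ and $\mathbb E^p_{\theta'}f^2$ are at most $2\delta^2+2d_p^2(\theta,\theta')$.*

*Proof.* Introduce Lagrange multipliers for the linear constraints. The objective is concave in $f$, which ranges over a compact convex set, and linear in the multipliers. The minimax theorem gives
$$D_p(\theta,\Theta)=\inf_{\alpha\in\mathbb R^K}\sum_z\max_{|y|\le1/2}\{r_\alpha(z)y-Q^p_\theta(z)y^2\},\qquad r_\alpha=Q^p_\theta-\sum_k\alpha_kQ^p_{\Theta(k)}.$$
For fixed $\alpha$, the sum is linear in $p$ with non-negative coefficients. This proves (a). Choosing $y=r_\alpha/\{2(Q^p_\theta+|r_\alpha|)\}$ proves (b).

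For (c), write $d=d_p(\theta,\theta')$. The triangle inequality gives $(\mathbb E^p_{\theta'}f^2)^{1/2}\le\delta+d/2$. Cauchy–Schwarz then gives $|\mathbb E^p_{\theta'}f-\mathbb E^p_\theta f|\le d(2\delta+d/2)$. Both claims follow from (1). ∎

In the next lemma, $C$ multiplies only the residual. This is the source of the dimension-free term in Theorem 1.

**Lemma A.3.** *Let $\mu$ be a distribution on $\mathcal M$, and let $p$ be the law of $\pi_\theta$ for $\theta\sim\mu$. Fix $\bar\theta\in\mathcal M$, a palette $\Theta$ and $\delta\le\varepsilon$. Suppose $d_p(\theta,\bar\theta)\le\varepsilon$ and $D_p(\theta,\Theta)<\delta^2$ throughout the support of $\mu$. Then*
$$\mathbb E_{\theta\sim\mu}\{V^*_\theta-V_{\bar\theta}(\pi_\theta)\}\le H\big(14\sqrt K\varepsilon+192K\varepsilon^2+4\sqrt C\delta\big).$$

*Proof.* **Step 1: decomposition.** Write $Q_\theta=Q_\theta^p$ and $\bar Q=Q^p_{\bar\theta}$. Take $u_\theta,r_\theta$ from Lemma A.2(b) and put $w_\theta=u_\theta-\bar Q$. Then $Q_\theta-\bar Q=w_\theta+r_\theta$, and the $w_\theta$ span a space of dimension at most $K+1\le2K$. We claim that
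$$\sum_z\frac{w_\theta^2}{\bar Q+|w_\theta|}\le16\varepsilon^2+32\delta^2\le48\varepsilon^2.\tag{5}$$

Fix $z$. The function $\psi(y)=y^2/(\bar Q+y)$ is increasing, and $\psi(2y)\le4\psi(y)$.

- If $|r_\theta|\le|Q_\theta-\bar Q|$, then $\psi(|w_\theta|)\le4\psi(|Q_\theta-\bar Q|)\le16(\sqrt{Q_\theta}-\sqrt{\bar Q})^2$.
- Otherwise $Q_\theta+|r_\theta|\le2(\bar Q+|r_\theta|)$, so $\psi(|w_\theta|)\le8r_\theta^2/(Q_\theta+|r_\theta|)$.

Summing gives (5).

The theorem of Kiefer and Wolfowitz (1960) states that a finite set spanning $\mathbb R^j$ carries a distribution whose second moment matrix $\Sigma$ satisfies $w^\top\Sigma^{-1}w\le j$ on the set. Apply it to the $w_\theta$ within their span, and call the distribution $\lambda$. With $\alpha_\theta(b)=w_b^\top\Sigma^{-1}w_\theta$,
$$w_\theta=\mathbb E_{b\sim\lambda}\,\alpha_\theta(b)w_b,\qquad\mathbb E_\lambda\alpha_\theta^2\le2K,\qquad|\alpha_\theta|\le2K.\tag{6}$$
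If all the $w_\theta$ vanish, take $\alpha_\theta=0$.

**Step 2: a common envelope.** Fix a step $h$. For a state-action pair $x$ and a function $r$ of $z$, let $r[x]$ be the sum of $|r(z)|$ over observations that occupy $x$ at step $h$. Put
$$q(x)=\bar Q[x]=\mathbb E_{\theta\sim\mu}\,q_h^{\bar\theta,\pi_\theta}(x).$$
Only pairs with $q(x)>0$ will matter. Let $R_b(x)=w_b[x]/q(x)$. Cauchy–Schwarz and (5) give $\sum_xqR_b^2/(1+R_b)\le48\varepsilon^2$, hence $\sum_xq\min(R_b^2,R_b)\le96\varepsilon^2$.

By (6), every $\theta$ in the support satisfies
$$R_\theta\le\Psi:=\big(2K\,\mathbb E_\lambda R_b^2\mathbf 1\{R_b\le1\}\big)^{1/2}+2K\,\mathbb E_\lambda R_b\mathbf 1\{R_b>1\}.$$
The function $\Psi$ does not depend on $\theta$, and
$$\sum_xq(x)\Psi(x)\le14\sqrt K\varepsilon+192K\varepsilon^2.\tag{7}$$

**Step 3: the residual.** Let $t_\theta(x)$ be the total variation distance between $P_{\theta,h}(\cdot\mid x)$ and $P_{\bar\theta,h}(\cdot\mid x)$. Then
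$$2q\,t_\theta\le\sum_{s'}\big|Q_\theta[x]P_{\theta,h}(s'\mid x)-qP_{\bar\theta,h}(s'\mid x)\big|+\big|Q_\theta[x]-q\big|\le2\big(w_\theta[x]+r_\theta[x]\big).$$
As $t_\theta\le1$, it follows that $t_\theta\le\Psi+y_\theta$, where $y_\theta=\min(1,r_\theta[x]/q)\mathbf 1\{\Psi<1\}$.

Where $\Psi<1$, we have $Q_\theta[x]\le2q+r_\theta[x]$. Therefore
$$\frac{qy_\theta^2}4\le\frac{r_\theta[x]^2}{Q_\theta[x]+r_\theta[x]}.$$
Cauchy–Schwarz and Lemma A.2(b) give $\sum_xqy_\theta^2\le16\delta^2$. By Assumption 2,
$$\mathbb E_\mu\sum_x\frac{q_h^{\bar\theta,\pi_\theta}(x)^2}{q(x)}\le\sum_x\max_\pi q_h^{\bar\theta,\pi}(x)\le C.$$
Another application of Cauchy–Schwarz yields $\mathbb E_\mu\sum_xq_h^{\bar\theta,\pi_\theta}y_\theta\le4\sqrt C\delta$.

Finally, couple the two models until their trajectories first differ. This gives
$$V_\theta^*-V_{\bar\theta}(\pi_\theta)\le\sum_h\sum_xq_h^{\bar\theta,\pi_\theta}(x)\,t_\theta(x).$$
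Average over $\mu$ and use (7) at each step. ∎

### A.3. Proof of Lemma 1 and existence of committees

Let $R=128\lceil\log_2|\mathcal M|\rceil+1$.

**Part (a).** Draw $R$ models from $\nu$, and let $\widetilde V(\pi)$ be the median of their values. By Hoeffding's inequality, with probability at least $1-2|\mathcal M|e^{-R/8}>0$, both $\{\bar\theta:V_{\bar\theta}(\pi)\ge\widetilde V(\pi)\}$ and $\{\bar\theta:V_{\bar\theta}(\pi)\le\widetilde V(\pi)\}$ have $\nu$-mass at least $1/4$ for every $\pi$. Fix such a sample. Then
$$|\widetilde V(\pi)-V_\theta(\pi)|^2\le4\,\mathbb E_\nu|V_{\bar\theta}(\pi)-V_\theta(\pi)|^2,$$
and (4) gives (a).

**Parts (b) and (c).** If $\mathcal M_g$ is empty, let $p_g$ be a point mass at a maximiser of $\widetilde V$. Otherwise start from the uniform distribution $\mu_1$ on $\mathcal M_g$ and perform $R$ rounds.

In round $j$, let $p^j$ be the law of $\pi_\theta$ under $\mu_j$. Choose $\bar\theta_j\in\mathcal M$ with $\rho_{p^j}(\bar\theta_j)\le4\varepsilon_g^2$. Draw $\Theta^j$ uniformly from the committee and set
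$$G_j=\{\theta\in\mathcal M_g:\ d_{p^j}^2(\theta,\bar\theta_j)\le16\varepsilon_g^2,\ \ D_{p^j}(\theta,\Theta^j)<4\delta_g^2\}.$$
If no such $\bar\theta_j$ exists, set $G_j=\emptyset$. Obtain $\mu_{j+1}$ by doubling the weights on $G_j$ and normalising. Finally, let $p_g=R^{-1}\sum_jp^j$. Part (b) follows from the definition of $\mathcal M_g$.

We claim that $\mu_j(G_j)<1/64$. If not, condition $\mu_j$ on $G_j$. The resulting design is at most $64p^j$ pointwise, so Lemma A.3 applies with $\varepsilon=32\varepsilon_g$ and $\delta=16\delta_g$. By (a), the mean of $|\widetilde V-V_{\bar\theta_j}|$ under this design is at most $32\varepsilon_g$. Hence the conditional mean of $V_\theta^*-\widetilde V(\pi_\theta)$ is at most
$$(0.224+0.05+0.032+0.016)\,g<g/2.$$
This contradicts the definition of $\mathcal M_g$.

Comparing the weight of one model with the total weight now gives, for every $\theta\in\mathcal M_g$,
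$$\#\{j:\theta\in G_j\}\le\log_2|\mathcal M|+R\log_2(65/64)<R/16.$$
By the Azuma–Hoeffding inequality, with probability at least $1-|\mathcal M|e^{-R/128}>0$, every $\theta\in\mathcal M_g$ therefore satisfies
$$\sum_j\mathbb P(\theta\in G_j\mid\text{earlier rounds})<R/8.\tag{8}$$
Fix such a realisation, and suppose (c) fails for $\theta$. Then $\rho_{p^j}(\theta)\le4\varepsilon_g^2$ in at least $3R/4$ rounds. In those rounds $\bar\theta_j$ exists and, by (4), $\theta$ meets the first condition defining $G_j$.

Moreover, more than a quarter of the committee has $D_{p_g}(\theta,\Theta)<\delta_g^2$. By concavity, each such $\Theta$ has $D_{p^j}(\theta,\Theta)<4\delta_g^2$ in at least $3R/4$ rounds. For each of them, both conditions thus hold in at least $R/2$ rounds. This contradicts (8).

**Part (d).** The weights $\Delta/(4g)$ sum to less than $1/2$, so the main design is well defined. All designs are determined by the $R$ models defining $\widetilde V$ and, for each scale and round, the pair $(\bar\theta_j,\Theta^j)$ or a blank symbol. Thus
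$$|\mathcal P|\le(\iota+1)|\mathcal M|^R\big(1+|\mathcal M|^{K+1}\big)^{R\iota}\le e^{300B^3}.\qquad∎$$

**Committees.** There are at most $e^{310B^3}$ functions in (2). By Lemma A.2(c), they take values in $[-1,1]$. By Hoeffding's inequality, $U^{19}=U/\beta^2$ independent draws from the pool fail to form a committee with probability at most $2e^{310B^3-U/2}<1$.

### A.4. Proof of Theorem 1

For a coarse scale $g$, call visit $v$ *$g$-hidden* if $D_{p_{v,g}}(\theta_v,\Theta)\ge\delta_g^2$ for at least three quarters of the committee.

Call it *finely hidden* if $\rho_v\le U\Delta^2$ and $D_{p_v}(\theta_v,\Theta)\ge\delta_0^2$ for at least three quarters of the committee.

Let $n_g$ and $n_0$ count these visits. Step 1 reduces the theorem to bounding these counts. Steps 2 and 3 give properties of the test, and Steps 4 and 5 bound the counts.

#### Step 1: regret decomposition

Let $x_v=(V^*_{\theta_v}-\widehat V)_+$, with $\widehat V$ computed at visit $v$. By Lemma 1(a) and (b), an episode drawn from $p_v$ has expected regret at most
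$$x_v+\iota\Delta/4+2\sqrt{\rho_v}\le x_v+2\iota\Delta+\rho_v/\Delta.$$
Since $\rho_v\ge\frac\Delta{4g}\rho_{p_{v,g}}(\theta_v)$, a $g$-audit has expected regret at most
$$x_v+g+2\sqrt{\rho_{p_{v,g}}(\theta_v)}\le x_v+2g+4\rho_v/\Delta.$$
Windows are selected with probability $\Delta/g$. The term $2g$ therefore contributes at most $2\Delta$ per visit in expectation.

If $x_v>\Delta$, then $\theta_v\in\mathcal M_g$ for some scale $g\ge x_v$. The first alternative of Lemma 1(c) gives $g\lesssim H^2K\rho_v/\Delta$.

Under the second alternative, the visit is $g$-hidden if $g$ is coarse. If $g\le U\Delta$, note that $\frac\Delta{4g}\delta_g^2\ge\delta_0^2$. By Lemma A.2(a), either the visit is finely hidden or $\rho_v>U\Delta^2$. In the latter case $g\le\rho_v/\Delta$.

Summing, and using Lemma A.1 and $\Lambda=n\Delta^2$, we obtain
$$\mathrm{Reg}\lesssim\iota n\Delta+U\Delta\,\mathbb En_0+\sum_{g\text{ coarse}}g\,\mathbb En_g.\tag{9}$$

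#### Step 2: there are few epochs, and no strategy gains much

If $\theta_v$ is an entry of $\Theta$, then every factor $F_v(\sigma,\Theta)$ has conditional mean 1, by (1). Apply Ville's inequality at each epoch start. With high probability, the true palette of a phase is never rejected in an epoch that lies within that phase.

On this event, any run of epochs that takes the pool from $\mathcal M^K$ to the empty set must cross a phase boundary. So there are at most $J-1$ resets. Each completed epoch deletes at least a fraction $\beta$ of the pool, so there are at most $B/\beta$ epochs between resets. Thus, with high probability, the number $E$ of epochs satisfies
$$E\le JB/\beta.\tag{10}$$

By Hölder's inequality, the pool average of $\log\mathbb E_{\omega_v}F_v(\sigma,\Theta)$ is at least $\log\mathbb E_{\omega_v}e^{\gamma_v(\sigma)}$. The former sums to at most $B+1$ over an epoch, because no evidence exceeds $\frac32e^B$. The latter telescopes over all visits. Hence every strategy satisfies, on every sample path,
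$$\sum_v\gamma_v(\sigma)\le(B+1)E+\log\{1/\omega(\sigma)\}.\tag{11}$$

#### Step 3: limiting the feedback

A *transcript* records the starting visit and committee of each epoch. The number of transcripts satisfying (10) is at most
$$\big(n|\mathcal M|^{KU^{19}}\big)^{JB/\beta}\le e^I,\qquad I:=JU^{29}.$$

Generate the main episodes, auxiliary episodes, coins and window selections from independent random seeds. For a fixed transcript, consider the *replay* that uses the same seeds but takes its committees from that transcript.

In a replay, the designs, the main episodes, the hidden visits and the functions $\phi_{v,k}$ depend only on the seeds of the main episodes. They are therefore independent of all auxiliary randomness. In the actual run, these objects and the auxiliary episodes coincide with those in the replay of its own transcript.

Consequently, a statement that fails with probability at most $e^{-I-B}$ in every fixed replay holds with high probability in the actual run.

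#### Step 4: coarse scales

Fix a coarse $g$, and let $\kappa=\lceil480\iota^3/\delta_g^2\rceil\lesssim U/g^2$. Within each spell, group the $g$-hidden visits consecutively into *bundles* of $2\kappa$. At most $2\kappa L$ visits are left over.

For each bundle, let $\ell$ be the smallest power of two that is at least the length of its time span. The bundle meets at most two $(g,\ell)$-windows. Assign it to the first that contains at least $\kappa$ of its visits. Bundles assigned to one window have disjoint spans longer than $\ell/2$, so there are at most three of them.

Let $r_0$ be the number of windows that receive a bundle. Then
$$n_g\le2\kappa(3r_0+L).\tag{12}$$
Let $r$ be the number of these windows that are selected. In a replay, given the main episodes, $r$ is binomial with parameters $r_0$ and $\Delta/g$. Thus $\mathbb E\exp\{r_0\Delta/(2g)-r\}\le1$. By Step 3, with high probability,
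$$r_0\Delta/(2g)\le r+I+B.\tag{13}$$

To bound $r$, call an audit strategy of scale $g$ *correct* if it guesses the true palette sequence and each of its intervals carries the subject's true label throughout. Let $c(\sigma)$ count the $g$-hidden visits in its intervals that lie in a selected window of scale $g$.

A non-zero witness for the true model satisfies
$$\mathbb E(1+f/2)^{-1}\le1-\tfrac12\mathbb Ef+\tfrac13\mathbb Ef^2\le1-\delta_g^2/6.$$
At a $g$-hidden visit, at least a fraction $\frac34-2\beta\ge\frac12$ of the pool is unrejected and has such a witness. Given the selections, a visit in a selected window has a $g$-audit with probability at least $1/(4\iota^2)$.

By Jensen's inequality, the conditional mean of $e^{-\gamma_v(\sigma)}$ is therefore at most $\exp\{-\delta_g^2/(48\iota^2)\}$ at visits counted by $c(\sigma)$. It is at most 1 at all other visits. Take a union bound weighted by $\omega$. With high probability, all correct strategies satisfy
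$$\sum_v\gamma_v(\sigma)\ge\frac{\delta_g^2\,c(\sigma)}{48\iota^2}-\log\frac1{\omega(\sigma)}-B.\tag{14}$$

If $r\ge1$, choose one assigned bundle for each of the $r$ selected windows. Their spans define a correct strategy with $c(\sigma)\ge r\kappa$. Comparing (11) and (14) gives
$$10r\iota\le(B+1)E+2(2JB+4r\iota)+B.$$
By (10), $r\lesssim I$. Now (12) and (13) give
$$g\,\mathbb En_g\lesssim\frac{UI}\Delta+\frac{UL}g\lesssim n\Delta,\tag{15}$$
because $UI\le\Lambda$ and $g>U\Delta$.

#### Step 5: fine scales

Consider the score strategy $\sigma^*$ that guesses the true palette sequence. Define
$$m_{v,k}=\mathbb E^{p_v}_{\theta_v}\phi_{v,k},\qquad s_{v,k}=\mathbb E^{p_v}_{\theta_v}\phi^2_{v,k},\qquad\xi_{v,k}=X_{v,k}-m_{v,k}/2,\qquad b_v=U\Delta^2+\rho_v.$$
Let $A_{v,k}=\sum_{u\le v}m_{u,k}$ within the block of $v$. Let $A_{W,k}$ be its value at the end of block $W$.

If $k$ is active, (3) and (4) give $d^2_{p_v}(\theta_v,\theta_v^k)\le2b_v$. By Lemma A.2(c), every witness used for label $k$ then has absolute mean and second moment $\lesssim b_v$. Together with Lemma A.1, this gives
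$$|m_{v,k}|+s_{v,k}\lesssim b_v,\qquad\mathbb E\sum_vb_v\lesssim U\Lambda.\tag{16}$$
The number of blocks is at most $n/\tau+N\le2U\Lambda$.

**(i) Clipping has no effect.** Drop the subscripts. Since $|Y|\le1/2$, conditionally on the past and for either sign,
$$\mathbb E\,e^{\mp Y/4-Y^2}\le1\mp m/4-7s/16\le e^{\mp m/4-s/4},\qquad\mathbb E\,e^{\pm\xi-s}\le1.$$
By (3), $|\sum Y|+\sum Y^2\le U^2+1$ throughout a block. By Ville's inequality, with high probability, all partial sums in all blocks satisfy
$$|A|+\sum s\le4(U^2+1+B),\qquad\Big|\sum\xi\Big|\le\sum s+B.$$
Hence $|A_{v,k}|\le5U^2$, and $S_{v,k}=A_{v,k}/2+\sum_{u\le v}\xi_{u,k}$ without clipping.

**(ii) A sum of squares.** In each block, $\sum_vm_{v,k}A_{v,k}\ge A_{W,k}^2/2$. On the event in (i), exchanging the order of summation gives
$$\sum_{v,k}m_{v,k}S_{v,k}\ge\frac14\sum_{W,k}A_{W,k}^2+\sum_u\zeta_u,\qquad\zeta_u=\sum_kc_{u,k}\xi_{u,k}.$$
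Here $c_{u,k}$ is the sum of $m_{v,k}$ over visits $v\ge u$ in the block of $u$. We clip it to $[-10U^2,10U^2]$, which changes nothing on that event.

Now fix a replay and condition on its main episodes. The coefficients $c_{u,k}$ become constants. The $\zeta_u$ are independent and centred, with $|\eta\zeta_u|\le1$ and variance $\lesssim K^2U^4b_u$. Therefore
$$\mathbb E\exp\Big\{-\eta\sum_u\zeta_u-\eta^2\sum_u\operatorname{Var}\zeta_u\Big\}\le1.$$
By Step 3, with high probability in the actual run,
$$-\sum_u\zeta_u\lesssim\eta K^2U^4\sum_ub_u+I/\eta.$$
Taking expectations, and using (16) and $K\le U$,
$$\mathbb E\sum_{W,k}A_{W,k}^2\le4\,\mathbb E\sum_{v,k}m_{v,k}S_{v,k}+O\big(\eta U^7\Lambda+I/\eta\big).\tag{17}$$

**(iii) The gain bounds this sum.** Condition on the past and on the auxiliary episode of visit $v$. Less than a fraction $\beta$ of the pool has been rejected. By (2), the pool average of the witness means for an active label $k$, with rejected palettes counted as zero, is $m_{v,k}+O(\beta b_v)$.

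Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the conditional mean of $\gamma_v(\sigma^*)$ is at least
$$\eta\sum_km_{v,k}S_{v,k}-O(\eta\beta KU^2b_v)-O(\eta^2K^2U^4b_v).$$
By (10) and (11), the expected total gain is $\lesssim I$. Combining this with (16) and (17),
$$\mathbb E\sum_{W,k}A_{W,k}^2\lesssim\beta U^4\Lambda+\eta U^7\Lambda+I/\eta\lesssim\Lambda/U^5.\tag{18}$$
The last inequality uses $I/\eta=JU^{41}$ and $\Lambda\ge JU^{46}$.

**(iv) Counting hidden visits.** First discard the blocks within which the subject's label changes. There are at most $L$ of them, and there are none unless $\tau\ge2$. They contain at most $2L/(U\Delta^2)\le2n/U$ visits.

Next discard the blocks in which the second condition of (3) ever fails for the subject's own label. By Doob's inequality and (16),
$$\mathbb E\max_{v\in W}\Big(\Big|\sum_{u\le v}Y_{u,k}\Big|+\sum_{u\le v}Y_{u,k}^2\Big)\lesssim1+\mathbb E\sum_{v\in W}b_v.$$
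By Markov's inequality, the expected number of these blocks is $\lesssim\Lambda/U$. In expectation they contain $\lesssim\tau\Lambda/U\le2n/U$ visits.

In a remaining block, let $k$ be the subject's label. Then $\theta_v^k=\theta_v$ throughout the block, *however often the palette changes*. So $m_{v,k}\ge0$ at every visit, and $m_{v,k}\ge\frac34\delta_0^2$ at every finely hidden visit.

Let $\varphi n$ be the number of finely hidden visits in the remaining blocks. By Cauchy–Schwarz,
$$\sum_{W,k}A_{W,k}^2\ge\frac{(\frac34\delta_0^2\varphi n)^2}{2U\Lambda}\gtrsim\frac{\varphi^2\Lambda}{U^3}.$$
Comparison with (18) gives $\mathbb E\varphi\lesssim1/U$. Adding the discarded visits,
$$\mathbb En_0\lesssim n/U.\tag{19}$$

Substituting (15) and (19) into (9) yields $\mathrm{Reg}\lesssim\iota n\Delta=\iota\sqrt{n\Lambda}$. ∎

### A.5. Proofs of Corollaries 1 and 2

**Corollary 1.** We construct labels. At a change point, call the undisplaced part of each old cluster its *core*. Each new cluster inherits the label of the largest core it contains, or takes an unused label if it contains none. A subject changes label only if it is displaced or its core is merged into one at least as large.

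Consider the potential $\sum_c|c|\log_2|c|$, summed over clusters. It lies in $[0,N\log_2N]$.

- Removing a displaced subject lowers it by at most $\log_2(eN)$.
- Merging cores raises it by at least the number of core members relabelled, since the cluster of each at least doubles in size.
- Reinserting displaced subjects does not lower it.

The number of spells is therefore at most
$$N+N_{\rm sp}+N\log_2N+N_{\rm sp}\log_2(eN)\le(N+N_{\rm sp})\log_2(6N).$$
Apply Theorem 1. ∎

**Corollary 2.** Let $\mathcal M$ consist of the models whose transition probabilities are multiples of $1/(n^2H|\mathcal S|)$. Then $\log|\mathcal M|\lesssim H|\mathcal S|^2|\mathcal A|\log(nH|\mathcal S|)$, and we may take $C=\max(|\mathcal S||\mathcal A|,K)$.

Rounding each true model into $\mathcal M$ preserves Assumption 1. It changes the law of an episode by at most $n^{-2}$ in total variation. Let the algorithm act arbitrarily if it sees data of zero likelihood under every array. The true and rounded runs can be coupled to agree with probability at least $1-2/n$, so their regrets differ by $O(1)$. ∎

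### A.6. Proof of Theorem 2

We use the following result from Theorem 5.1 of Auer et al. (2002) and its proof. For $t\ge a\ge2$, there is $\epsilon\in(0,1/4]$ with this property. If one uniformly chosen arm out of $a$ is Bernoulli$(\frac12+\epsilon)$ and the others are Bernoulli$(\frac12)$, every strategy has expected regret $\gtrsim\sqrt{at}$ against the best mean over $t$ pulls.

For the first term, take the $K$ such bandits with $a=K$ as a fixed, known palette. Let the other $C-K$ actions duplicate the first arm. Give each subject $j=\lfloor L/N\rfloor$ intervals of $\lfloor T/j\rfloor$ time points, with independent uniform labels. Leftover time points keep the last label. Conditionally on all other labels, each interval is an instance of the cited problem. Hence
$$\mathrm{Reg}\gtrsim Nj\sqrt{KT/j}\gtrsim\sqrt{nKL}.$$

For the second term, use $K$ fixed groups of nearly equal size and $J$ phases of nearly equal length. Draw an independent $C$-armed instance for each group and phase. Each receives at least $t=2\lfloor N/K\rfloor\lfloor T/J\rfloor\ge n/(2KJ)\ge C$ pulls. Hence
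$$\mathrm{Reg}\gtrsim KJ\sqrt{Ct}\gtrsim\sqrt{nKCJ}.$$
Take $\mathcal M$ to be the union of the two families. ∎

### A.7. Proof of Theorem 3

**Construction.** Let $t=2T$ and $\epsilon^2=C/(100t\sqrt N)$. The first step of an episode draws a state $x$ uniformly from $\{1,\dots,C\}^{C^2}$. The learner then chooses $a\in\{1,\dots,C\}$, observes $y=\pm1$ and earns $(1+y)/2$.

Under model $(j,\pm)$, the mean of $y$ is $\pm\epsilon$ if $a=x_j$ and zero otherwise. Call $a=x_j$ a *hit* on $j$. Draw one $j$ uniformly, and give the subjects independent uniform signs. Let $\mathbb P_j$ be the law of the data given $j$. Let $\mathbb P_0$ be the law when all outcomes are fair.

**Hits are rare.** For a non-negative vector $w$, bound a maximum by the mean plus the Euclidean norm of the deviations. This gives
$$\mathbb E_x\max_a\sum_jw_j\mathbf 1\{x_j=a\}\le\|w\|_1/C+\|w\|_2.$$
Let $k=(k_j)$ be one subject's final hit counts under $\mathbb P_0$. Taking $w=(1,\dots,1)$ shows that each episode has at most $2C$ hits in expectation. Taking $w$ to be the current counts and summing over the $t\ge C$ episodes gives
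$$\mathbb E_0\|k\|_2^2\le4t^2+2t\big(\mathbb E_0\|k\|_2^2\big)^{1/2}.$$
Hence $\mathbb E_0\|k\|_2^2\le11t^2$.

**The index is hard to detect.** Let $M$ be the sum of this subject's outcomes over its hits on $j$. Put $b=\operatorname{artanh}\epsilon\le2\epsilon$. The subject contributes the factor $\cosh(bM)/\cosh^{k_j}(b)$ to $d\mathbb P_j/d\mathbb P_0$.

Under $\mathbb P_0$, the running values of $M^2-k_j$ and $M^4-6k_jM^2+3k_j^2+2k_j$ are martingales. So $\mathbb E_0M^2=\mathbb E_0k_j$ and, by Cauchy–Schwarz, $\mathbb E_0M^4\le36\,\mathbb E_0k_j^2$. Using $u^2/2-u^4/12\le\log\cosh u\le u^2/2$ and summing over subjects,
$$\frac1{C^2}\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{33b^4Nt^2}{C^2}\le\frac18.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

**Regret.** Under $\mathbb P_0$, a uniformly chosen $j$ receives at least $Nt/8$ hits with probability at most $16/C\le1/4$. In the actual experiment, the true $j$ does so with probability at most $1/2$. By Chebyshev's inequality, at least $N/4$ subjects have a positive sign with probability at least $3/4$.

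So with probability at least $1/4$, there are $Nt/8$ episodes in which a positive subject misses its best action. Each costs $\epsilon/2$. Therefore $\mathrm{Reg}\gtrsim Nt\epsilon\gtrsim\sqrt{nC\sqrt N}$. ∎

## References

Abe, N. and Long, P. M. (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, **32**, 48–77.

Bian, Z., Shi, C., Qi, Z. and Wang, L. (2025) Off-policy evaluation in doubly inhomogeneous environments. *Journal of the American Statistical Association*.

Bonhomme, S. and Manresa, E. (2015) Grouped patterns of heterogeneity in panel data. *Econometrica*, **83**, 1147–1184.

Brunskill, E. and Li, L. (2013) Sample complexity of multi-task reinforcement learning. arXiv:1309.6821.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015) Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

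Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Freund, Y. and Schapire, R. E. (1999) Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, **29**, 79–103.

Herbster, M., Pasteris, S. and Tse, L. (2020) Online multitask learning with long-term memory. *NeurIPS*.

Hu, J., Chen, X., Jin, C., Li, L. and Wang, L. (2021) Near-optimal representation learning for linear bandits and linear RL. arXiv:2102.04132.

Hu, L., Li, M., Shi, C., Wu, Z. and Fryzlewicz, P. (2022) Doubly inhomogeneous reinforcement learning. arXiv:2211.03983.

Kausik, C., Tan, K. and Tewari, A. (2023) Learning mixtures of Markov chains and MDPs. *ICML*.

Kiefer, J. and Wolfowitz, J. (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics*, **12**, 363–366.

Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020) Meta-learning for mixed linear regression. *ICML*.

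Kwon, J., Efroni, Y., Caramanis, C. and Mannor, S. (2021) RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T. and Szepesvári, C. (2023) Context-lumpable stochastic bandits. arXiv:2306.13053.

Littlestone, N. (1988) Learning quickly when irrelevant attributes abound. *Machine Learning*, **2**, 285–318.

Lu, C. and Zhang, Z. (2026) Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Nguyen, Q. and Mehta, N. A. (2023) Adversarial online multi-task reinforcement learning. arXiv:2301.04268.

Russo, D. and Van Roy, B. (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, **17**.

Shafer, G. (2021) Testing by betting. *Journal of the Royal Statistical Society Series A*, **184**, 407–431.

Wei, C.-Y. and Luo, H. (2021) Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.

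Xie, T., Foster, D. J., Bai, Y., Jiang, N. and Kakade, S. M. (2023) The role of coverage in online reinforcement learning. *ICLR*.

Zhang, T. (2006) From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, **34**, 2180–2210.
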